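# Distributed Online Convex Optimization with Limited Bandwidth: The Minimax Regret on Every Network and at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed online convex optimization in which $n$ learners exchange $b$ bits per link per round. The best existing guarantee for convex losses is $\tilde O(n\rho^{-1/4}\sqrt{dT/b})$, where $d$ is the dimension and $\rho$ is the spectral gap. Its matching lower bound concerns one compressor on one graph. We determine the minimax regret over *all* protocols, up to polylogarithmic factors, for every connected graph and all $d$, $b$ and $T$. The adversary is oblivious, and each learner may evaluate two or more gradients per round. If the graph has diameter $\Delta$ and $q(\tau)$ measures the bits it can deliver within $\tau$ rounds, the minimax regret is
$$
\tilde\Theta\Big(n\sqrt{\Delta T}+n\max_{\tau\ge\Delta,\ q(\tau)\le d}\min\Big\{\sqrt{\tau T},\ \frac{d\tau}{\sqrt{q(\tau)}}\Big\}\Big),
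$$
capped at $nT$. On bounded-degree graphs this becomes $n\sqrt{\Delta T}+n\min\{\sqrt{dT/b},\,d^{3/2}/b\}$, which remains optimal even if learners see their entire loss functions. We obtain the corresponding characterization for strongly convex losses. Our algorithm combines a slowly updated cutting-plane model with fast corrections computed from short messages.

## 1 Introduction

In distributed online convex optimization (D-OCO) (Yan et al., 2013; Hosseini et al., 2013), $n$ learners occupy the nodes of an undirected graph $\mathcal G$. In round $t$, learner $i$ plays $x_i(t)$ in a convex set $\mathcal X\subseteq\mathbb R^d$, gets feedback on a local loss $f_{t,i}$, and sends messages to its neighbors. It is judged on the losses of the whole network:
$$
R(T,i)=\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(x_i(t))-\min_{x\in\mathcal X}\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(x).
$$

When $d$ is large, messages have to be compressed. Tu et al. (2022) and Yang et al. (2026a) pass them through a compressor $\mathcal C$ with $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\omega)\|x\|^2$. Yang et al. (2026a) give an upper bound of $\tilde O(\omega^{-1/2}\rho^{-1}n\sqrt T)$ and a lower bound of $\Omega(\omega^{-1/2}\rho^{-1/4}n\sqrt T)$, and Yang et al. (2026b) attain the latter. A $b$-bit compressor has $\omega=O(b/d)$ (Safaryan et al., 2022). These results therefore suggest that limited bandwidth multiplies the regret by $\sqrt{d/b}$.

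However, that lower bound uses a cycle and a compressor that erases whole messages. It does not cover other networks, or learners who choose what to put in their $b$ bits. This leaves a basic question open: *what is the smallest regret that a given network can achieve with a given bandwidth?*

**Results.** We answer this question up to polylogarithmic factors. Let $k(\tau)$ be the largest $k$ such that every two nodes are joined by $k$ edge-disjoint paths of length at most $\tau$. For $\mu$-strongly convex losses, where $\mu=0$ means convex, define
$$
q(\tau)=b\,\tau\,k(\tau),\qquad \psi(\tau)=\min\{T,\ \sqrt{\tau T},\ \tau/\mu\},
$$
$$
\Phi=\psi(\Delta)+\max_{\tau\ge\Delta:\ q(\tau)\le d}\ \min\Big\{\psi(\tau),\ \frac{d\tau}{\sqrt{q(\tau)}}\Big\}.\tag{1}
$$
The maximum is over integers, and an empty maximum is zero. We prove that the minimax regret is $\tilde\Theta(n\Phi)$ (Theorems 3.7 and 3.9).

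Let $\lambda=d/b$. Every graph satisfies
$$
\Phi\le\psi(\Delta)+\min\{\psi(\lambda),\ \lambda\sqrt d\},\tag{2}
$$
and this is tight when the edge connectivity is bounded. On such graphs the costs of distance and bandwidth add. For convex losses, the bandwidth cost $\sqrt{dT/b}$ is unavoidable for $d/b\le T\le d^2/b$, and it then stops growing. Table 1 compares the guarantees.

**Table 1.** Regret divided by $n$ with $b$-bit messages, omitting logarithms. Earlier bounds are evaluated at $\omega=1/\lambda\le1$. Note that $\Delta=O(\rho^{-1/2}\ln n)$ (Chung et al., 1994).

| Source | Convex | Strongly convex |
|---|---|---|
| Yang et al. (2026a); Zhou et al. (2026) | $\rho^{-1}\sqrt{\lambda T}$ | $\rho^{-2}\lambda/\mu$ |
| Yang et al. (2026b) | $\rho^{-1/4}\sqrt{\lambda T}$ | $\rho^{-1/2}\lambda/\mu$ |
| **This work**, simplified upper bound | $\sqrt{\Delta T}+\min\{\sqrt{\lambda T},\lambda\sqrt d\}$ | $\Delta/\mu+\min\{\lambda/\mu,\lambda\sqrt d\}$ |
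| **This work**, upper and lower bound | $\Phi$ | $\Phi$ |

**Techniques.** The learners maintain a common convex lower model of the cumulative loss and play near the mean of its Gibbs distribution. The model is updated once per block of rounds, which costs the squared norm of the block gradient. We cancel this cost by reacting, inside the block, to short sketches of recent gradients. A kink in the losses can defeat a reaction. In that case the learners obtain a cutting plane that improves the model enough to pay for the failure. The lower bound surrounds the center of the plausible comparators with a wall, which limits the gain from any reaction.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\langle u,v\rangle_\Sigma=u^\top\Sigma v$, $\|v\|_\Sigma^2=\langle v,v\rangle_\Sigma$ and $a_+=\max\{a,0\}$. Division by zero gives $+\infty$. We set $\ell=C_0\ln(ndTQ)$, where $Q$ is the number of queries per round and $C_0$ is a large absolute constant. Tildes hide powers of $\ell$.

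## 2 Related Work

### 2.1 Distributed Online Convex Optimization

With exact communication, Wan et al. (2024) obtain $\tilde O(n\rho^{-1/4}\sqrt T)$ regret through blocking and accelerated gossip, and give a nearly matching lower bound on cycles.

Infrequent updates are also studied in lazy online learning (Kalai and Vempala, 2005; Sherman and Koren, 2021). Against an oblivious adversary, Agarwal et al. (2024) attain $\tilde O(\sqrt T+\sqrt d\,T/S)$ regret with $S$ switches. Substituting $S=bT/d$ suggests the scale $d^{3/2}/b$. Their method samples from a density that depends on all past loss functions, which no learner in our setting knows, and it assumes that a switch takes no time.

### 2.2 Compressed Communication

Black-box compression in D-OCO was analyzed by Tu et al. (2022) and improved by Yang et al. (2026a, 2026b) and Zhou et al. (2026). Yang, Li and Zhang (2026) treat networks with a central server. Our protocol designs its own messages, so it does not contradict lower bounds for a prescribed compressor.

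Bit constraints appear in Tsitsiklis and Luo (1987) for offline optimization, and in Acharya et al. (2021) for separately quantized stochastic gradients. Van der Hoeven et al. (2022) study them in an online problem with one active learner per round.

Our proofs borrow several ideas:

- The common model draws on continuous exponential weights (Hazan et al., 2007) and the center-of-gravity method (Levin, 1965).
- The network arguments use flows over time (Ford and Fulkerson, 1958), moving cuts (Haeupler et al., 2020) and shallow tree packings (Chuzhoy et al., 2020).
- The first hard instance is inspired by the wall function of Bubeck et al. (2019). The second uses the random tube of Rajaraman and Han (2026).

## 3 Main Results

### 3.1 Preliminaries

**Assumption 3.1 (Network).** The graph is connected and known, and $n\ge2$. At the end of each round, every learner sends a string of $b\ge1$ bits to each neighbor. The learners share a random seed. Local computation and memory are unrestricted.

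**Assumption 3.2 (Domain).** The set $\mathcal X$ is compact and convex, has nonempty interior, and lies in the unit ball.

**Assumption 3.3 (Losses).** The losses are fixed in advance, independently of the seed. They are $\mu$-strongly convex for a known $\mu\in[0,1/2]$. Each has a fixed subgradient selection $\nabla f_{t,i}$ of norm at most $1$.

**Assumption 3.4 (Feedback).** After playing in round $t$, and only in that round, learner $i$ may evaluate $f_{t,i}$ and $\nabla f_{t,i}$ at $Q\ge2$ adaptively chosen points.

Other radii and gradient bounds follow by rescaling. Section 4 removes the restriction on queries. Our only communication primitive is the following.

**Lemma 3.5 (Averaging).** *There is an integer $\Lambda=O(\ell^3)$ with the following property. Let $\tau\ge\Delta$, and let every learner hold a vector with at most $2\min\{q(\tau),d\}$ entries in $[-2T,2T]$. Within $\Lambda\tau$ rounds, and using only every second round, all learners can compute the same vector within distance $e^{-\ell}$ of the average.*

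### 3.2 Our Algorithm

**Motivation.** Write $F_t=\frac1n\sum_i f_{t,i}$. If averaging a full vector takes $L$ rounds, gradient descent on blocks has regret $O(\sqrt{LT})$ on these losses. This bound is attained only when gradients within a block are correlated. In that case the early gradients predict the later ones, and even a crude sketch of them is useful.

**Common cutting-plane model.** The learners keep a convex function $M$. Let $c$ and $\Sigma$ be the mean and covariance of the density proportional to $e^{-M}$ on $\mathcal X$. For an interval $I$ in the current block, put
$$
g(I)=\sum_{t\in I}\nabla F_t(c).
$$
If the learners play $c+u$ throughout $I$, they can also average
$$
h=\sum_{t\in I}\big(\nabla F_t(c+u)-\nabla F_t(c)\big).\tag{3}
$$
By convexity, the block loss at $y$ exceeds its linearization at $c$ by at least $\langle h,y-c-u\rangle_+$. The next lemma shows that the benefit of this cut is *linear* in $\|h\|_\Sigma$.

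**Lemma 3.6 (Value of a cut).** *There are absolute constants $c_0,C_1>0$ with the following property. Let $y$ have a log-concave density on $\mathcal X$ with mean $c$ and covariance $\Sigma$, and let $\|\Sigma^{-1/2}u\|\le1/16$. Then $c+u\in\mathcal X$. If also $\eta\|g\|_\Sigma\le c_0$ and $\eta\|h\|_\Sigma\le c_0$, then*
$$
-\frac1\eta\ln\mathbb E\exp\Big(-\eta\langle g,y-c\rangle-\frac\eta2\langle h,y-c-u\rangle_+\Big)\ge\frac{\|h\|_\Sigma}{64}-C_1\eta\|g\|_\Sigma^2.
$$

**Multiscale reactions.** Fix an integer $\tau_0\ge\Delta$, and let
$$
\tau_j=2^j\tau_0,\qquad q_j=q(\tau_j),\qquad L_j=\Lambda\tau_j.
$$
Let $J$ be the first index with $q_J\ge d$. Since $q(2\tau)\ge2q(\tau)$, we have $J\le\ell$. Blocks have length $L=L_J$.

At level $j$, split a block into consecutive intervals $I_{j,0},I_{j,1},\dots$ of length $L_j$. Define
$$
S_{j,a}=\begin{cases}\emptyset,&a\le1,\\ I_{j,a-2},&a\ge2\text{ even},\\ I_{j,a-3}\cup I_{j,a-2},&a\ge3\text{ odd}.\end{cases}
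$$
These are one-sided versions of the interaction lists of Greengard and Rokhlin (1987). During $I_{j,a-1}$ there is time to average a $q_j$-dimensional sketch of $g(S_{j,a})$. The learners use that sketch on $I_{j,a}$.

**Overall algorithm.** Following Weinberger and Ordentlich (2002), we run two copies of the algorithm on alternate blocks. Each copy averages its full vectors while the other plays. Sketches use the odd rounds and full vectors use the even rounds.

If $J=0$, each copy runs online gradient descent on its block losses. Otherwise it runs Algorithm 1 with
$$
H=\max_{j<J}\frac{d\tau_j}{\sqrt{q_j}},\qquad r=\frac1{512},\qquad\alpha=4C_1J,\qquad\eta=\min\Big\{\frac{c_1d}{\ell^2\Lambda H},\ \frac d{\psi(\tau_0)}\Big\},
$$
where $c_1$ is a small absolute constant.

---

**Algorithm 1: Cut-and-React (one copy).** All random choices use the shared seed. Set $M_1(y)=\frac d2\|y\|^2$. In the copy's $m$-th block $\mathcal B$:

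1. Compute the mean $c$ and covariance $\Sigma$ of the density proportional to $e^{-M_m}$ on $\mathcal X$.
2. Choose one of two modes with equal probability.
   - **Probe.** Draw a uniform unit vector $\theta$. Play $c+4r\Sigma^{1/2}\theta$ throughout $\mathcal B$. Set $I^*=\mathcal B$.
   - **React.** Draw $j$ uniformly from $\{0,\dots,J-1\}$, and draw a uniform $q_j\times d$ matrix $\Theta$ with orthonormal rows. During $I_{j,a-1}$, compute $z_a\approx\Theta\Sigma^{1/2}g(S_{j,a})$ by Lemma 3.5, with $z_0=z_1=0$. Let $w_a$ be the projection of $-\alpha\eta\frac d{q_j}\Theta^\top z_a$ onto the ball of radius $r$. Play $c+\Sigma^{1/2}w_a$ on $I_{j,a}$. Let $I^*$ be an independent, uniformly chosen level-$j$ interval.
3. In every round, query the local gradient at $c$ and at the played point.
4. Let $c+u$ be the point played on $I^*$, and define $h$ by (3) with $I=I^*$. During the next block, compute $\hat g\approx g(\mathcal B)$ and $\hat h\approx h$ by Lemma 3.5. Set
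$$
M_{m+1}(y)=M_m(y)+\eta\Big[\langle\hat g,y-c\rangle+\tfrac12\langle\hat h,y-c-u\rangle_++\tfrac{\mu L}4\|y-c\|^2\Big].
$$

---

**Theorem 3.7.** *Under Assumptions 3.1–3.4 with $Q=2$, there is a choice of $\tau_0$, depending only on $\mathcal G,b,d,T,\mu$, for which every learner $i$ has*
$$
\mathbb E[R(T,i)]=O(\ell^6\,n\Phi).
$$

**Remark.** For $\tau\ge\Delta$ we have $q(\tau)\ge b\tau$. So every $\tau$ in (1) satisfies $\tau\le d/b$ and $d\tau/\sqrt{q(\tau)}\le d^{3/2}/b$. This proves (2).

### 3.3 Lower Bounds

The quantity $q(\tau)$ also limits what an arbitrary protocol can deliver in time.

**Lemma 3.8 (Moving cut).** *For every integer $\tau\ge0$, there are a learner $i^*$ and a set $U$ of at least $n/2$ learners with the following property. Take any window of at most $\lfloor\tau/2\rfloor+1$ rounds. Fix all randomness of the protocol, all states at the start of the window, and the losses outside $U$. As the losses in $U$ vary, the sequence of plays of $i^*$ in the window takes at most $2^{q(\tau)}$ values.*

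**Theorem 3.9.** *Let $\mathcal X$ be the unit ball. For every connected graph, all $b,d,T,Q$, every $\mu\in[0,1/2]$, and every protocol obeying Assumptions 3.1 and 3.4, there are losses obeying Assumption 3.3 and a learner $i$ with*
$$
\mathbb E[R(T,i)]=\Omega(\ell^{-2}\,n\Phi).
$$

**Remark.** Theorems 3.7 and 3.9 identify the minimax regret as $\tilde\Theta(n\Phi)$. They also show that polynomially many queries per round improve on two by at most a polylogarithmic factor.

**Additional discussion.** A small diameter and a large minimum cut together do not make bandwidth free. Let $P$ be a large power of two with $P\log_2P\le d$. Take cliques $0,\dots,P$ of size $d+1$, and join consecutive cliques by perfect matchings. Mark one node per clique. For each $j\ge1$ and each $a$, add a shortcut between the marked nodes of cliques $a2^j$ and $(a+1)2^j$.

This graph has diameter $O(\log P)$, and $k(P+2)\ge d$. The shortcuts have total span $P\log_2P$, while an end-to-end path of length at most $P/2$ must use shortcuts of total span at least $P/2$. Hence $k(P/2)\le2\log_2P$. For $b=1$, $\mu=0$ and $T\ge P$, formula (1) gives
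$$
\Phi=\tilde\Theta\big(\sqrt T+\min\{\sqrt{PT},\ d\sqrt P\}\big).
$$

## 4 Extension to Unrestricted Feedback

Suppose now that learner $i$ sees the entire function $f_{t,i}$ and may keep it forever. Let $\kappa$ be the edge connectivity of $\mathcal G$.

**Theorem 4.1.** *Let $\mathcal X$ be the unit ball. For every protocol obeying Assumption 3.1, with unrestricted access to past and current local losses, there are losses obeying Assumption 3.3 and a learner $i$ with*
$$
\mathbb E[R(T,i)]=\tilde\Omega\Big(n\psi(\Delta)+n\min\Big\{\psi\Big(\frac d{\kappa b}\Big),\ \frac{d^{3/2}}{\kappa b}\Big\}\Big).
$$

Combining this with Theorem 3.7 and (2) gives the following.

**Corollary 4.2.** *Suppose that $\kappa=O(1)$, as holds for trees, planar graphs and bounded-degree graphs. Under either feedback model, the minimax regret for convex losses is*
$$
\tilde\Theta\Big(n\min\Big\{T,\ \sqrt{\Delta T}+\min\Big\{\sqrt{\frac{dT}b},\ \frac{d^{3/2}}b\Big\}\Big\}\Big).
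$$

## 5 Conclusion

We characterized the minimax regret of D-OCO with $b$-bit links on every network, for convex and strongly convex losses and at every horizon. Apart from its size, the network enters only through the profile $q(\tau)$.

The upper bound uses an oblivious adversary, a shared seed, a known graph and two gradients per round. We have not optimized the logarithms or the cost of computing the moments in Algorithm 1. We do not settle the case of one gradient per round, or unrestricted feedback on graphs of large edge connectivity.

## A Proof of Theorems

### A.1 Proof of Theorem 3.7

All learners play the same point $x_t$. It therefore suffices to bound the regret on $(F_t)$ and multiply by $n$. This regret is at most $2T$, so we may assume $\psi(\tau_0)<T$.

If $J=0$, each block loss is $L$-Lipschitz and $\mu L$-strongly convex. The standard bounds for online gradient descent (Zinkevich, 2003; Hazan et al., 2007) give regret $O(\ell\psi(L))=O(\ell\Lambda\psi(\tau_0))$. Rounding adds $O(1)$.

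Now let $J\ge1$. The definition of $H$ gives $L_j/\sqrt{q_j}\le\Lambda H/d$ for $j<J$, and hence $L/\sqrt d\le2\Lambda H/d$. A final incomplete block costs at most $2L\le4\Lambda H$, so we consider only complete blocks. For small enough $c_1$,
$$
\frac{2\eta L}{\sqrt d}\le c_0,\qquad 2\alpha\eta L_j\sqrt{\frac\ell{q_j}}\le r\quad(j<J),\qquad\frac{2\ell\alpha\eta L}{\sqrt d}\le\frac1{64}.\tag{4}
$$

Fix one copy and its $m$-th block $\mathcal B$, and condition on the past. The function $M_m$ is strongly convex with modulus
$$
\sigma_m^{-2}=d+\eta\mu L(m-1)/2.
$$
The inequality of Brascamp and Lieb (1976) gives $\Sigma\preceq\sigma_m^2I\preceq I/d$. Since the losses are oblivious, every $g(I)$ is now deterministic.

For $I\subseteq\mathcal B$, define the linearization error
$$
B_I(w)=\sum_{t\in I}\big[F_t(c+\Sigma^{1/2}w)-F_t(c)-\langle\nabla F_t(c),\Sigma^{1/2}w\rangle\big].
$$
This function is convex and nonnegative, and $B_I(0)=0$. By Lemma 3.6 it is defined whenever $\|w\|\le4r$, so all plays are feasible.

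**Step 1: the sketches.** Consider a reaction at level $j$. Put
$$
s_a=-\alpha\eta\Sigma^{1/2}g(S_{j,a}),\qquad\bar w_a=\frac d{q_j}\Theta^\top\Theta s_a.
$$
Then $\mathbb E\bar w_a=s_a$ and $\|s_a\|\le2\alpha\eta L_j/\sqrt d$.

Call $a$ *good* if $\|\Theta s_a\|^2\le\ell(q_j/d)\|s_a\|^2$. By Dasgupta and Gupta (2003, Lemma 2.2), this fails with probability at most $\exp(\frac{q_j}2(1-\ell+\ln\ell))\le e^{-\ell/4}$.

If $a$ is good, (4) gives $\|\bar w_a\|\le r$. Projection is nonexpansive, so $\|w_a-\bar w_a\|\le\alpha\eta de^{-\ell}\le1/T$. In all cases $\|\bar w_a\|\le d$. Therefore
$$
\|\mathbb Ew_a-s_a\|=O(1/T).\tag{5}
$$

If $a$ is good and $s_a\ne0$, let $e_a$ be the component of $\bar w_a$ orthogonal to $s_a$. Otherwise let $e_a=0$. Write $w_a=p_a+e_a$. The component of $\bar w_a$ along $s_a$ has norm $(d/q_j)\|\Theta s_a\|^2/\|s_a\|$, so
$$
\|e_a\|\le r,\qquad\|p_a\|\le\ell\|s_a\|+1/T+\mathbf 1\{a\text{ is not good}\}.\tag{6}
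$$

**Step 2: the linear gain.** Define
$$
N_j=\sum_{|a-a'|\le1}\langle g(I_{j,a}),g(I_{j,a'})\rangle_\Sigma.
$$
Then $N_J=\|g(\mathcal B)\|_\Sigma^2$ and $N_0\le3\sigma_m^2L_0L$.

Expand $N_{j+1}$ in level-$j$ intervals. The pairs absent from $N_j$ are exactly the nonadjacent intervals with adjacent parents. Hence
$$
N_{j+1}-N_j=2\sum_a\langle g(I_{j,a}),g(S_{j,a})\rangle_\Sigma.
$$
A probe has mean displacement zero, and each reaction level has probability $1/(2J)$. By (5) and $\alpha=4C_1J$,
$$
\begin{aligned}
\mathbb E\sum_{t\in\mathcal B}\langle\nabla F_t(c),x_t-c\rangle&=-C_1\eta(N_J-N_0)+O(L/T)\\
&\le-C_1\eta\|g(\mathcal B)\|_\Sigma^2+3C_1\eta\sigma_m^2L_0L+O(L/T).
\end{aligned}\tag{7}
$$

**Step 3: the cost of nonlinearity.** Let $\mathbb E_{\rm P}$ and $\mathbb E_{\rm R}$ denote expectation given the probe mode and the react mode. In a probe, $\Sigma^{1/2}h$ is a subgradient of $B_{\mathcal B}$ at $4r\theta$. Thus
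$$
V:=\mathbb E_\theta B_{\mathcal B}(4r\theta)\le4r\,\mathbb E_{\rm P}\|h\|_\Sigma.\tag{8}
$$

In a reaction at level $j$, write $B_a=B_{I_{j,a}}$, and let $h_a$ be the vector (3) for that interval. The subgradient inequality at $w_a$, evaluated at $0$ and at $2e_a$, gives
$$
B_a(w_a)\le\langle\Sigma^{1/2}h_a,w_a\rangle,\qquad B_a(2e_a)\ge B_a(w_a)+\langle\Sigma^{1/2}h_a,w_a-2p_a\rangle.
$$
Together these imply
$$
B_a(w_a)\le\tfrac12B_a(2e_a)+\|h_a\|_\Sigma\|p_a\|.\tag{9}
$$

We claim that $\mathbb EB_a(2e_a)\le\mathbb E_\theta B_a(4r\theta)$. If $d=1$ or $s_a=0$, then $e_a=0$ and the claim is trivial. Otherwise, the law of $e_a$ is invariant under orthogonal maps fixing $s_a$. Given its length, its direction is therefore uniform in $s_a^\perp$.

Let $\theta'$ be the normalized projection of $\theta$ onto $s_a^\perp$. Then $\mathbb E[\theta\mid\theta']=\gamma\theta'$, where $\gamma=\mathbb E\sqrt{1-\theta_1^2}\ge1-1/d\ge1/2$. The function $B_a$ is nondecreasing along rays from $0$. With Jensen's inequality, this proves the claim:
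$$
\mathbb EB_a(4r\theta)\ge\mathbb EB_a(2r\theta')\ge\mathbb EB_a(2e_a).
$$

The interval $I^*$ is uniform among $L/L_j$ intervals, so $\sum_a\|h_a\|_\Sigma=(L/L_j)\,\mathbb E_{I^*}\|h\|_\Sigma$. Sum (9) over $a$, and use (4), (6) and $\|h_a\|_\Sigma\le2L_j$. This gives
$$
\mathbb E_{\rm R}\sum_aB_a(w_a)\le\frac V2+\frac1{64}\mathbb E_{\rm R}\|h\|_\Sigma+O(L/T).
$$
Averaging the two modes and using (8), the expected linearization error of the plays in this block is at most
$$
3r\,\mathbb E_{\rm P}\|h\|_\Sigma+\frac1{128}\mathbb E_{\rm R}\|h\|_\Sigma+O(L/T)\le\frac1{64}\mathbb E\|h\|_\Sigma+O(L/T).\tag{10}
$$

**Step 4: the potential.** Let $W_m=-\ln\int_{\mathcal X}e^{-M_m}$. Replacing $\hat g,\hat h$ by their exact values changes the bracket in the model update by at most $3e^{-\ell}$ on $\mathcal X$. Its quadratic term is nonnegative. Lemma 3.6 applies by (4), and gives
$$
\frac{W_{m+1}-W_m}\eta\ge\frac{\|h\|_\Sigma}{64}-C_1\eta\|g(\mathcal B)\|_\Sigma^2-3e^{-\ell}.
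$$
Combining this with (7) and (10),
$$
\mathbb E\sum_{t\in\mathcal B}\big(F_t(x_t)-F_t(c)\big)\le\frac{\mathbb E[W_{m+1}-W_m]}\eta+3C_1\eta\sigma_m^2L_0L+O(L/T).\tag{11}
$$

For $y\in\mathcal X$, the linearization error of the block at $y$ is at least $\frac{\mu L}2\|y-c\|^2$. It is also at least the error on $I^*$, which is at least $\langle h,y-c-u\rangle_+$. Averaging these two bounds,
$$
M_{m+1}(y)-M_m(y)\le\eta\sum_{t\in\mathcal B}\big(F_t(y)-F_t(c)\big)+3\eta e^{-\ell}.
$$

Let $y^*$ be the best fixed decision. The set $y^*+(\mathcal X-y^*)/T$ has probability at least $T^{-d}e^{-d/2}$ under the initial density, and its points lie within $2/T$ of $y^*$. So if the copy has $K$ blocks, with centers $c_m$,
$$
\frac{W_{K+1}-W_1}\eta\le\sum_{m=1}^K\sum_{t\in\mathcal B_m}\big(F_t(y^*)-F_t(c_m)\big)+\frac{d\ell}\eta+O(1).
$$
Summing (11), the expected regret of the copy is at most
$$
\frac{d\ell}\eta+3C_1L_0\cdot\eta L\sum_m\sigma_m^2+O(1).
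$$

Finally, $\eta L\sum_m\sigma_m^2\le\min\{\eta T/d,\ 1+2\ell/\mu\}$. Use the first bound if $\psi(\tau_0)=\sqrt{\tau_0T}$, and the second if $\psi(\tau_0)=\tau_0/\mu$. The two copies together have expected regret
$$
O\big(\ell\Lambda\,\psi(\tau_0)+\ell^3\Lambda H\big).\tag{12}
$$
This also covers $J=0$, with $H=0$.

**Step 5: choosing $\tau_0$.** Let $\tau^*$ be the largest integer $\tau\ge\Delta$ with $q(\tau)\le d$ and $d\tau/\sqrt{q(\tau)}>\Phi$. If it exists, (1) forces $\psi(\tau^*)\le\Phi$, and we take $\tau_0=\tau^*+1$. Otherwise we take $\tau_0=\Delta$. In both cases $\psi(\tau_0)\le2\Phi$ and $H\le\Phi$. Now (12) proves the theorem. ∎

### A.2 Proof of Theorem 3.9

Fix an integer $\tau\ge0$ such that $q=q(\tau)$ satisfies $q\le d/128$ and $512\ell q\le d^2$. We first prove the lower bound
$$
\Omega\Big(\frac n\ell\min\Big\{\psi(\tau+1),\ \frac{d(\tau+1)}{\sqrt q}\Big\}\Big).\tag{13}
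$$

**The instance.** Take $i^*$ and $U$ from Lemma 3.8. Set
$$
p=\min\{T,\lfloor\tau/2\rfloor+1\},\qquad N=\Big\lfloor\min\Big\{\frac Tp,\ \frac1{\mu^2},\ \frac{d^2}{512\ell q}\Big\}\Big\rfloor\ge1,
$$
$$
s=\frac1{2\sqrt{N\ell}},\qquad\varrho=s+\frac1{\sqrt d}.
$$
Draw $v_1,\dots,v_N$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Let $c_j=s\sum_{j'<j}v_{j'}$ and $y=c_{N+1}$. Define the convex, $1$-Lipschitz function
$$
\nu_j(u)=\max\{\langle\theta,u\rangle:\ \|\theta\|\le1,\ \langle\theta,y-c_j\rangle\le\varrho\}.
$$

The game begins with $N$ phases of $p$ rounds each. In phase $j$, every learner has the loss $\frac\mu2\|x\|^2$. Learners in $U$ have in addition
$$
\tfrac14\big[-\langle v_j,x-c_j\rangle+(\nu_j(x-c_j)-\varrho)_+\big].\tag{14}
$$
The second term is the wall, and it vanishes at $y$. After the last phase, every loss is $\frac\mu2\|x-y\|^2$. If $\|y\|>1$, we instead use $\frac\mu2\|x\|^2$ throughout.

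Queries return the subgradient of least norm, with the losses viewed as functions on $\mathbb R^d$. Assumption 3.3 holds.

**The wall does not reveal the future.** Consider an ideal game in which the phases use (14) with $\nu_j(u)$ replaced by $\|u\|$, whatever the value of $\|y\|$. In that game, every point played or queried in phase $j$ is independent of $v_{j+1},\dots,v_N$.

Let $\mathcal E$ be the event that $\|y\|\le1$ and that every such point $c_j+u$ with $u\ne0$ satisfies
$$
\langle u/\|u\|,\ y-c_{j+1}\rangle<d^{-1/2}.
$$
By Hoeffding's inequality, each point fails with probability at most $e^{-2\ell}$. The vector form of that inequality (Pinelis, 1994) gives $\Pr(\|y\|>1)\le2e^{-2\ell}$. Hence
$$
\Pr(\mathcal E^c)\le(nT(Q+1)+2)\,e^{-2\ell}.
$$

On $\mathcal E$ we have $\langle u/\|u\|,y-c_j\rangle<\varrho$, so $\nu_j$ equals the norm in a neighborhood of $u$. Near $u=0$, both walls vanish. By induction over the queries, the real and ideal games coincide on $\mathcal E$ during all phases.

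**The regret.** The comparator satisfies
$$
\sum_j\langle v_j,y-c_j\rangle=\frac s2\Big(N+\Big\|\sum_jv_j\Big\|^2\Big)\ge\frac{sN}2.
$$
For a round $t$ in phase $j=j(t)$ of the ideal game, let $u_t=x_{i^*}(t)-c_j$. Let $\bar u_t$ be its projection onto the ball of radius $\varrho$. Since $\|v_j\|=1$,
$$
-\langle v_j,u_t\rangle+(\|u_t\|-\varrho)_+\ge-\langle v_j,\bar u_t\rangle.
$$
Rounds after the last phase contribute nonnegative regret against $y$. So on $\mathcal E$, the real regret is at least
$$
Z=\frac{|U|}4\Big(\frac{pNs}2-\sum_{t\le pN}\langle v_{j(t)},\bar u_t\rangle\Big)-\frac{n\mu pN}2\|y\|^2.
$$

Condition on the protocol's randomness and on $v_1,\dots,v_{j-1}$. By Lemma 3.8, $\bar u_t$ lies in a fixed set of at most $2^q$ vectors. Each has an inner product with $v_j$ that is sub-Gaussian with variance proxy $\varrho^2/d$. The maximal inequality and the choice of $N$ give
$$
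\mathbb E\langle v_j,\bar u_t\rangle\le\varrho\sqrt{\frac{2q}d}=s\sqrt{\frac{2q}d}+\frac{\sqrt{2q}}d\le\frac s4.
$$
Also $\mathbb E\|y\|^2=Ns^2$ and $\mu Ns\le1/(2\sqrt\ell)\le1/32$. Thus $\mathbb EZ\ge npNs/64$.

We always have $Z\le nT^2$, and the regret is at least $-2nT$. So $\mathcal E^c$ has a negligible effect, and
$$
\mathbb E[R(T,i^*)]=\Omega\big(np\sqrt{N/\ell}\big).
$$
This implies (13), because either $p=T$ or $p\ge(\tau+1)/2$. Some fixed loss sequence attains the bound, by averaging.

**From (13) to $\Phi$.** Taking $\tau=\Delta-1$ gives $q=0$ and the lower bound $\Omega(n\psi(\Delta)/\ell)$.

Next consider any $\tau\ge\Delta$ with $q(\tau)\le d$. If $d<4\ell$, then $\tau\le q(\tau)<4\ell$, so $\psi(\tau)\le4\ell\,\psi(\Delta)$ and the preceding bound suffices. Otherwise apply (13) to $\tau'=\lfloor\tau/128\rfloor$. This is allowed because $q(\tau')\le q(\tau)/128$. Since $\tau'+1\ge\tau/128$, it yields the term of (1) indexed by $\tau$. ∎

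### A.3 Proof of Theorem 4.1

For the term $\psi(\Delta)$, repeat Section A.2 with $\tau=\Delta-1$ and with the wall deleted from (14). The losses of phase $j$ then contain no information about later vectors in the ideal game. Since $q=0$, we have $\mathbb E\langle v_j,u_t\rangle=0$ without any projection. The rest of the argument is unchanged.

For the second term, put $\lambda'=d/(\kappa b)$. We may assume that $\lambda'$ and $T$ exceed a large constant, since otherwise this term is $O(\psi(\Delta))$.

**The instance.** Let $U$ be the larger side of a minimum edge cut, and fix a learner $i\notin U$. Let $d'=\lfloor d/2\rfloor$, and write $x=(a,z)\in\mathbb R^{d'}\times\mathbb R^{d'}$, ignoring a possible last coordinate. For large constants $N_0,K$, and a constant $c_2$ that is small in terms of them, set
$$
N=\max\big\{N_0,\ \lfloor\min\{T/\lambda',\ \mu^{-2},\ d'-1\}\rfloor\big\},\qquad p=\lfloor\min\{\lambda',T/N\}\rfloor,
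$$
$$
\epsilon=c_2/\sqrt N,\qquad\delta=\epsilon/K.
$$

Draw independent uniform signs $\chi_1,\dots,\chi_{N+1}$ and a $d'\times d'$ matrix $\Xi$ with independent $\mathcal N(0,1/d')$ entries. Let
$$
a^*=\epsilon(\chi_1,\dots,\chi_{N+1},0,\dots,0),\qquad y=(a^*,\Xi a^*),
$$
$$
\phi_j(a,z)=\|(a-a^*)_{1:j}\|+\|z-\Xi a\|.
$$
Then $\phi_j\ge0$ and $\phi_j(y)=0$.

There are $N$ phases of $p$ rounds each. In phase $j$, every learner has the loss $\frac\mu2\|x\|^2$, and learners in $U$ also have $\phi_j/44$. Afterwards every loss is $\frac\mu2\|x-y\|^2$. If $\|\Xi\|_{\rm op}>20$, we instead use $\frac\mu2\|x\|^2$ throughout. That event has probability at most $0.1$, since $\mathbb E\|\Xi\|_{\rm op}\le2$. Outside it, $\|y\|\le30c_2$. Assumption 3.3 holds.

**Accurate and surprised phases.** Choose a uniform round in each phase $j$, and let $(a_j,z_j)$ be the play of learner $i$ in that round. Call phase $j$:

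- *accurate* if $\phi_j(a_j,z_j)\le\delta$;
- *surprised* if $|(a_j-a^*)_{j+1}|\ge\epsilon$.

The sign $\chi_{j+1}$ is independent of the first $j$ phases. Each phase is therefore surprised with conditional probability at least $1/2$. For large $N_0$, at least $N/3$ phases are surprised with probability at least $0.9$.

Let $k=\lceil N/6\rceil\ge2$. We show that, with probability at least $0.9$, fewer than $k$ phases are both accurate and surprised.

**A determinant bound.** Suppose that phases $j_1<\dots<j_k$ have both properties. Let $A$ and $Z$ have columns $a_{j_1},\dots,a_{j_k}$ and $z_{j_1},\dots,z_{j_k}$. Accuracy gives $\|Z-\Xi A\|_F^2\le k\delta^2$.

Restrict $A$ and $a^*\mathbf 1^\top$ to rows $j_1+1,\dots,j_k+1$, and call the results $A'$ and $Y$. Write $A'-Y=\Gamma+E$, where $\Gamma$ is lower triangular and $E$ is strictly upper triangular. Surprise gives $|\det\Gamma|\ge\epsilon^k$, and accuracy gives $\|E\|_F^2\le k\delta^2$. The matrix $Y$ has rank one and $\|Y\|_F=k\epsilon$.

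We have $\Gamma^\top\Gamma\preceq3(A^\top A+E^\top E+Y^\top Y)$. For positive semidefinite matrices, $\det(I+X+X')\le\det(I+X)\det(I+X')$. Hence
$$
K^{2k}\le3^k\det(I+A^\top A/\delta^2)\cdot2^k\cdot(1+k^2K^2).
$$
Since $1+k^2K^2\le(3K)^k$,
$$
\det(I+A^\top A/\delta^2)\ge(K/18)^k.\tag{15}
$$

**Counting transcripts.** For fixed $A$ and $Z$, a Gaussian integral over each row of $\Xi$ gives
$$
\mathbb E\exp\Big(-\frac{d'}{2\delta^2}\|Z-\Xi A\|_F^2\Big)\le\det(I+A^\top A/\delta^2)^{-d'/2}.
$$
By Markov's inequality, a fixed pair satisfying (15) has $\|Z-\Xi A\|_F^2\le k\delta^2$ with probability at most $(18e/K)^{kd'/2}$.

Fix the protocol's randomness and the chosen rounds. During the phases, the plays of $i$ are determined by the at most $\kappa bpN\le dN$ bits that leave $U$. Counting also the choice of phases, there are at most $2^{dN+N}$ candidate pairs $(A,Z)$. Since $kd'\ge Nd/18$, a union bound gives probability at most $0.1$ when $K$ is a large enough constant.

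**The regret.** With probability at least $0.7$, we have $\|\Xi\|_{\rm op}\le20$ and at least $N/6$ phases are inaccurate. When $\|\Xi\|_{\rm op}>20$, the regret is nonnegative. Therefore
$$
\mathbb E[R(T,i)]\ge\frac n{88}\cdot\frac{0.7\,pN\delta}6-\frac{n\mu pN}2(30c_2)^2.
$$
Since $\mu\sqrt N\le\sqrt{N_0}$, a small enough $c_2$ makes this $\Omega(np\sqrt N)$. Finally, $p\sqrt N=\Omega(\min\{\psi(\lambda'),\lambda'\sqrt d\})$. ∎

## B Proof for Supporting Lemmas

### B.1 Proof of Lemma 3.5

We use the following theorem of Chuzhoy et al. (2020). If every two nodes are joined by $k$ edge-disjoint paths of length at most $\tau$, then there are $k$ spanning trees of diameter $O(\tau\log n)$ such that each edge lies in $O(\log n)$ of them.

Apply it with $k=k(\tau)$. Round all entries to a common grid, fine enough for accuracy $e^{-\ell}$. Every partial sum then has $O(\ell)$ bits. Assign at most $2b\tau$ entries to each tree, in at most $2\tau$ packets of at most $b$ entries.

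In $O(\ell\log n)$ rounds, each edge can carry one packet for every tree that contains it. Summing the packets toward the roots and broadcasting the results, with pipelining, takes $O(\tau\log n)$ such steps. The total is $O(\tau\ell^3)$ rounds, and using only every second round doubles it. ∎

### B.2 Proof of Lemma 3.6

One-dimensional marginals of a log-concave law are log-concave. A log-concave variable $\zeta$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\Pr(|\zeta|>x)\le e^{1-x}$ (Lovász and Vempala, 2007, Lemmas 5.5 and 5.7). The density bound gives $\mathbb E|\zeta|\ge1/4$, so $\mathbb E\zeta_+\ge1/8$.

For every $\theta$, it follows that
$$
\max_{x\in\mathcal X}\langle\theta,x-c\rangle\ge\|\theta\|_\Sigma/8\ge\langle\theta,u\rangle.
$$
Hence $c+u\in\mathcal X$.

Put $a=\eta\|g\|_\Sigma$ and $\gamma=\eta\|h\|_\Sigma$. The exponent in the lemma is $-(X+Y)$, where $X=a\zeta_1$ and $Y=\frac\gamma2(\zeta_2-v)_+$. Here $\zeta_1,\zeta_2$ are standardized log-concave variables and $|v|\le1/16$. Thus $\mathbb EX=0$ and $\mathbb EY\ge\gamma/32$.

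Since $Y\ge0$, Taylor's theorem gives
$$
e^{-X-Y}\le1-X-Y+\tfrac12(X+Y)^2e^{|X|}.
$$
For $a\le1/4$, the Cauchy–Schwarz inequality and the tail bound show that the last term has mean at most $C_1(a^2+\gamma^2)$, for an absolute constant $C_1$.

Take $c_0=\min\{1/4,\ 1/(64C_1)\}$. Then $\mathbb Ee^{-X-Y}\le1-\gamma/64+C_1a^2$. The inequality $\ln x\le x-1$ finishes the proof. ∎

### B.3 Proof of Lemma 3.8

Choose two nodes $u,v$ that are joined by no more than $k(\tau)$ edge-disjoint paths of length at most $\tau$. Replace each edge by two opposite arcs of capacity one. Minimum-cost flow duality (Ford and Fulkerson, 1958) states that
$$
\max_f\Big[(\tau+1)|f|-\sum_{\text{arcs }e}f_e\Big]=\min_\varphi\sum_{\text{arcs }(i,i')}(\varphi(i')-\varphi(i)-1)_+.\tag{16}
$$
Here $f$ ranges over feasible $u$–$v$ flows, with value $|f|$. The labeling $\varphi$ ranges over integer functions with $\varphi(u)=0$ and $\varphi(v)=\tau+1$. The maximum is attained by an integral flow.

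An optimal integral flow has no cycle, so it decomposes into edge-disjoint paths. Each path contributes at most $\tau$, and a path longer than $\tau$ contributes at most zero. The value of (16) is therefore at most $\tau k(\tau)$.

Take a minimizing $\varphi$. Exchanging $u$ with $v$ and replacing $\varphi$ by $\tau+1-\varphi$ preserves the sum. So we may assume that at least $n/2$ nodes have $\varphi\le(\tau+1)/2$. Define
$$
\varphi'=(\varphi-\lfloor(\tau+1)/2\rfloor)_+,\qquad U=\{i:\varphi'(i)=0\},\qquad i^*=v.
$$
Passing to $\varphi'$ does not increase the sum in (16), and $\varphi'(i^*)=\lfloor\tau/2\rfloor+1$.

Number the rounds of the window from $1$. Record the message from $i$ to $i'$ in round $t$ whenever $\varphi'(i)<t<\varphi'(i')$. The record contains at most $b\tau k(\tau)=q(\tau)$ bits.

We claim that the record determines the state of every node $i'$ after $t$ rounds, for all $t<\varphi'(i')$. This holds for $t=0$. For the induction step, note that $i'\notin U$, so its loss is fixed. Consider a message that it receives from $i$ in round $t$:

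- If $\varphi'(i)<t$, the message is in the record.
- Otherwise $i\notin U$, and its state after $t-1$ rounds is determined by induction. So the message is determined too.

This proves the claim. The play of $i^*$ in round $t\le\varphi'(i^*)$ depends only on its state after $t-1$ rounds. The record therefore determines all its plays in the window. ∎
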